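# Symmetrized Tyler functionals of growing order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dümbgen, Pauly and Schweizer (2015) estimate scatter by applying Tyler's $M$-functional to the covariance matrices of all subsamples of size $k$ from $n$ observations. They prove consistency and a central limit theorem for fixed $k$. We determine how fast $k$ may grow. The dimension $q\ge2$ and the distribution are fixed, hyperplanes have probability zero, and the target is the population functional of the same order. Let $\Phi$ be concave and non-decreasing with $\Phi(0)=0<\Phi(1)$. The estimator is consistent for all distributions with $\mathbb E\,\Phi(\|X\|^2)<\infty$ if, and only if, $k=O(\Phi(n))$. It is also asymptotically normal for all of them, after rescaling and along subsequences, if, and only if, in addition $k=O(\sqrt n)$. In particular, no growth at all is possible without assumptions on the distribution. For elliptically symmetric distributions the two thresholds are $k=o(n)$ and $k=O(\sqrt n)$. Finally, the population functionals can be prescribed arbitrarily along any infinite sequence of orders whose successive ratios are at least $16$. This fails if the upper limit of the ratios is below $4.403\ldots$, and the latter constant is sharp for $q=2$.

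## 1 Introduction

Symmetrization is a standard way to estimate multivariate scatter without estimating location. One applies a scatter functional to pairwise differences of the observations. This was done by Dümbgen (1998) for the $M$-functional of Tyler (1987), and by Sirkiä et al. (2007) for other $M$-functionals.

Dümbgen, Pauly and Schweizer (2015), cited as DPS from now on, extend Tyler's functional to distributions of positive semidefinite matrices. This lets them replace pairs with subsamples of any size $k$. For $n$ observations one obtains a family of estimators running from Dümbgen's estimator ($k=2$) to the normalized sample covariance matrix ($k=n$). Theorems 6.10 and 6.11 of DPS give consistency and a central limit theorem for fixed $k$, and for Tyler's loss function they need no moments. For $k=n$ moments are certainly needed.

We show how far these two theorems extend to orders $k=k_n$, for Tyler's loss function and distributions without mass on hyperplanes. Each entry below is necessary and sufficient for the property, as made precise in Definition 2.1, to hold at every distribution in the class.

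| Class of distributions | Consistency | Asymptotic normality |
|---|---|---|
| all | $k=O(1)$ | $k=O(1)$ |
| finite logarithmic moment | $k=O(\log n)$ | $k=O(\log n)$ |
| finite $p$-th moment, $0<p<2$ | $k=O(n^{p/2})$ | $k=O(n^{\min(p,1)/2})$ |
| finite $p$-th moment, $2\le p<4$ | any $k$ | $k=O(\sqrt n)$ |
| finite fourth moment | any $k$ | any $k$ |
| elliptically symmetric | $k=o(n)$ | $k=O(\sqrt n)$ |

We know of no earlier results on these estimators with growing order. Later work such as Dümbgen and Nordhausen (2024) concerns $k=2$. General $U$-statistics of growing order have been studied by van Es and Helmers (1988), Mentch and Hooker (2016) and Minsker (2023), among others. Conditions like $k=o(\sqrt n)$ are familiar there, together with assumptions on the first Hoeffding projection.

That theory does not settle the present question, because the Hessian of the criterion function may degenerate as $k\to\infty$. Our main tool is a lower bound for this Hessian, obtained by mixing halves of two independent subsamples. We also prove the required lower bounds for the first projection.

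Some ingredients are borrowed. The main counterexample puts outliers exactly at the breakdown boundary, which Dümbgen and Tyler (2005) identified for $k=2$. The use of widely separated scales goes back to Doeblin (1940). Bounding third derivatives by second ones is the device of Bach (2010); Franks and Moitra (2020) use related curvature arguments for Tyler's original estimator.

Section 2 contains the definitions and Section 3 the limit theorems and counterexamples. Section 4 describes how freely the target can move with $k$. The analytical tools are stated in Section 5, and all proofs are given in Section 6.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\langle A,B\rangle:=\operatorname{tr}(A^\top B)$, and $\|A\|_F:=\langle A,A\rangle^{1/2}$. Symmetric matrices are ordered by semidefiniteness, and $\mathbb W_0$ is the space of symmetric $q\times q$ matrices with trace zero. A *shape matrix* is a positive definite matrix with determinant one. Constants $c,C>0$ may change from line to line. They may depend on $q$ and the underlying distribution, but not on $k$ or $n$.

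## 2 Definitions and basic properties

Let $q\ge2$, and let $\mathcal P$ be the set of distributions on $\mathbb R^q$ which give probability zero to every affine hyperplane. Let $X,X_1,X_2,\ldots$ be independent with distribution $P\in\mathcal P$. For $k\ge2$ put
$$
S_k:=\frac1{k-1}\sum_{i=1}^k(X_i-\bar X_k)(X_i-\bar X_k)^\top,\qquad \bar X_k:=\frac1k\sum_{i=1}^kX_i .
$$
For a symmetric function $g$ of $X_1,\ldots,X_k$, we denote by $U_ng$ its average over all $k$-subsets of $X_1,\ldots,X_n$.

The *symmetrized Tyler functional* $\Gamma_k=\Gamma_k(P)$ is the shape matrix $\Gamma$ which minimizes $\mathbb E\log(\operatorname{tr}(\Gamma^{-1}S_k)/\operatorname{tr}S_k)$. The estimator $\hat\Gamma_{k,n}$ is defined with $U_n$ in place of $\mathbb E$. Both are affine equivariant up to a scalar factor. We use two results of DPS.

* *Existence (Theorem 4.9 and Lemma 4.11).* The minimizer $\Gamma_k$ exists and is the unique shape matrix satisfying
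$$
\Gamma=q\,\mathbb E\bigl[S_k/\operatorname{tr}(\Gamma^{-1}S_k)\bigr].\tag{2.1}
$$
If $n\ge\max(k,q+1)$, the same is true almost surely for $\hat\Gamma_{k,n}$ and $U_n$.

* *Continuity (Theorem 6.1).* If $S_k$ converges in distribution to a fixed positive definite matrix $\Sigma$, then $\Gamma_k\to\det(\Sigma)^{-1/q}\Sigma$.

Now let $2\le k=k_n\le n$ for $n>q$. The estimation error and its typical size are
$$
\hat A_n:=\log\bigl(\Gamma_k^{-1/2}\hat\Gamma_{k,n}\Gamma_k^{-1/2}\bigr)\in\mathbb W_0,\qquad s_n:=n^{-1/2}+\operatorname{median}\|\hat A_n\|_F .
$$

**Definition 2.1 (Consistency and normality).** The sequence $(k_n)$ is *consistent at $P$* if $\hat A_n\to_p0$. It is *normal at $P$* if, in addition, every subsequence of $(\hat A_n/s_n)$ has a further subsequence converging in law to a centered, possibly singular, Gaussian distribution.

The scaling by $s_n$ allows rates slower than $n^{-1/2}$. Subsequences allow the covariance to vary with $k_n$.

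## 3 Consistency and central limit theorems

We begin with sufficient conditions at a given $P\in\mathcal P$.

**Theorem 3.1 (Sufficient conditions).** *The sequence $(k_n)$ is consistent at $P$ in each of the following cases:*

**(i)** $\sum_{i=1}^{k_n}\|X_i\|^2=o_p(n)$;

**(ii)** $\mathbb E\|X\|^2<\infty$;

**(iii)** *$P$ is elliptically symmetric and $k_n=o(n)$.*

*In each case, it is normal at $P$ if also $k_n=O(\sqrt n)$.*

**Theorem 3.2 (Four moments).** *If $\mathbb E\|X\|^4<\infty$, then every sequence $(k_n)$ is normal at $P$, and $\sqrt n\hat A_n$ is tight. If moreover $k_n\to\infty$ and $P$ has mean $0$ and covariance matrix $I_q$, then*
$$
\hat A_n=\frac1n\sum_{i=1}^n\bigl(X_iX_i^\top-q^{-1}\|X_i\|^2I_q\bigr)+o_p(n^{-1/2}).
$$

A *moment function* is a concave, non-decreasing function $\Phi$ on $[0,\infty)$ with $\Phi(0)=0<\Phi(1)$. Let $\mathcal P_\Phi$ be the set of all $P\in\mathcal P$ with $\mathbb E\,\Phi(\|X\|^2)<\infty$.

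**Theorem 3.3 (Counterexamples).**

**(i)** *If $\Phi$ is a moment function and $k_n/\Phi(n)$ is unbounded, then $(\hat A_n)$ fails to be tight at some $P\in\mathcal P_\Phi$. This distribution has a density and independent symmetric components, all but one of them standard Gaussian.*

**(ii)** *If $k_n/n\not\to0$, then $(k_n)$ is not consistent at the spherical Cauchy distribution.*

**(iii)** *If $k_n/\sqrt n$ is unbounded, then $(\hat A_n/s_n)$ fails to be tight at some spherically symmetric $P\in\mathcal P$ with finite moments of all orders less than four.*

**Corollary 3.4 (Exact growth rates).** *Let $\Phi$ be a moment function.*

**(i)** *$(k_n)$ is consistent at all $P\in\mathcal P_\Phi$ if, and only if, $k_n=O(\Phi(n))$.*

**(ii)** *It is normal at all $P\in\mathcal P_\Phi$ if, and only if, $k_n=O(\min\{\Phi(n),\sqrt n\})$.*

**(iii)** *For the class of elliptically symmetric $P\in\mathcal P$, the corresponding conditions are $k_n=o(n)$ and $k_n=O(\sqrt n)$.*

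The first three rows of the table correspond to $\Phi(s)=\min(s,1)$, $\log(1+s)$ and $s^{p/2}$. The next two follow directly from Theorems 3.1–3.3.

## 4 Functionals with prescribed values

If $P$ has finite second moments, $\Gamma_k(P)$ converges as $k\to\infty$. In general one may ask whether functionals of different orders are related at all.

**Definition 4.1 (Free sequences).** An infinite sequence of integers $2\le k(1)<k(2)<\cdots$ is *free* if, for arbitrary shape matrices $\Sigma_1,\Sigma_2,\ldots$, there is a $P\in\mathcal P$ with $\Gamma_{k(j)}(P)=\Sigma_j$ for all $j$.

Let $\theta_*=4.403\ldots$ be the unique solution $\theta>1$ of
$$
\max_{0\le y\le1}(y-y^\theta)=(1-1/\theta)\,\theta^{-1/(\theta-1)}=1/2 .
$$

**Theorem 4.2 (Interpolation).**

**(i)** *If $\inf_jk(j+1)/k(j)\ge16$, the sequence is free. For $q=2$ it suffices that this infimum exceeds $\theta_*$. In both cases $P$ can be chosen with a positive, infinitely differentiable density.*

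**(ii)** *If $\limsup_jk(j+1)/k(j)<\theta_*$, the sequence is not free, whatever $q\ge2$.*

Thus $\theta_*$ is the critical ratio in the plane. For $q\ge3$ we have not closed the gap between $\theta_*$ and $16$.

## 5 Analytical properties of the criterion function

We standardize the observations as $Y_i:=\Gamma_k^{-1/2}X_i$ and put
$$
T:=\frac{\Gamma_k^{-1/2}S_k\Gamma_k^{-1/2}}{\operatorname{tr}(\Gamma_k^{-1}S_k)},\qquad f:=T-q^{-1}I_q,\qquad\zeta_k:=\mathbb E\|f\|_F^2 .
$$
Then $\|f\|_F^2\le1-1/q$, and $\mathbb Ef=0$ by (2.1). The first projection of $f$ is $f_1(y):=\mathbb Ef(y,Y_2,\ldots,Y_k)$.

The matrix $\hat A_n$ minimizes
$$
\ell(A):=U_n\log\operatorname{tr}(e^{-A}T),\qquad A\in\mathbb W_0 .
$$
The expected Hessian of $\ell$ at $0$ is the self-adjoint operator $H$ on $\mathbb W_0$ with $\langle A,HA\rangle=\mathbb E\,v(A,T)$, where
$$
v(A,T):=\operatorname{tr}(A^2T)-\operatorname{tr}(AT)^2=q^{-1}\|A\|_F^2+\operatorname{tr}(A^2f)-\langle A,f\rangle^2 .\tag{5.1}
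$$
Its eigenvalues are at most $1/q$. The smallest one, denoted by $h_k$, is positive (DPS, Proposition 5.11 and the discussion following it).

**Proposition 5.1 (Linear expansion).** *Suppose that*
$$
k\zeta_k/n=o(h_k^2).\tag{5.2}
$$
*Then $\hat A_n\to_p0$ and $\hat A_n=H^{-1}U_nf+o_p(\|U_nf\|_F/h_k)$.*

In the next two results, $k\to\infty$ along an arbitrary sequence.

**Proposition 5.2 (Curvature).** *If $L$ varies along this sequence in such a way that $\mathbb P(\operatorname{tr}S_k\le L)\to1$, then eventually $h_k\ge cL^{-1/2}$.*

**Proposition 5.3 (The first projection).** *Let $R$ be the sum of squared distances of $Y_2,\ldots,Y_k$ from their mean, and let $\omega_k$ be a $7/8$-quantile of $R$.*

**(i)** *For large $k$ and all $y$, $\ \|f_1(y)\|_F\ge\min(1,\|y\|^2/\omega_k)/16-C/k$.*

**(ii)** *If $\mathbb E\|X\|^4=\infty$, then $k^2\,\mathbb E\|f_1(Y_1)\|_F^2\to\infty$.*

**(iii)** *If $h_k\to0$, $HA=h_kA$ and $\|A\|_F=1$, then eventually $k\,\mathbb E\langle A,f_1(Y_1)\rangle^2\ge c$.*

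## 6 Auxiliary results and proofs

Let $g$ be a centered, square integrable, symmetric kernel of order $k$ with values in a Euclidean space, and let $g_1$ be its first projection. Hoeffding's (1948) decomposition gives numbers $d_j\ge0$, with $d_1=\mathbb E\|g_1\|^2$, such that $\mathbb E\|g\|^2=\sum_j\binom kjd_j$ and the $j$-th orthogonal component of $U_ng$ has second moment $\binom kj^2\binom nj^{-1}d_j$. Since $\binom kj/\binom nj\le(k/n)^j$,
$$
\frac{k^2}n\mathbb E\|g_1\|^2\le\mathbb E\|U_ng\|^2\le\frac kn\mathbb E\|g\|^2,\tag{6.1}
$$
$$
\mathbb E\Bigl\|U_ng-\frac kn\sum_{i=1}^ng_1(X_i)\Bigr\|^2\le\frac{k^2}{n^2}\mathbb E\|g\|^2 .\tag{6.2}
$$
Moreover, $U_ng$ is an average of means of $\lfloor n/k\rfloor$ independent copies of $g$ (Hoeffding, 1963). Hence for real $g$ with $|g|\le1$,
$$
\mathbb E(U_ng)^4\le12(k/n)^2 .\tag{6.3}
$$

For nonzero positive semidefinite matrices $M,N$, the triangle inequality gives
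$$
\bigl\|M/\operatorname{tr}M-N/\operatorname{tr}N\bigr\|_F\le C\|M-N\|_F/\operatorname{tr}N.\tag{6.4}
$$
By (2.1), the matrices $e^{-\hat A_n/2}Te^{-\hat A_n/2}$, normalized to have trace one, average to $I_q/q$. Applying (6.4) if $\|\hat A_n\|_F\le1$, and $\|f\|_F\le1$ otherwise, we obtain
$$
\|U_nf\|_F\le C\|\hat A_n\|_F .\tag{6.5}
$$

### 6.1 Proofs for Section 3

**Proof of Theorems 3.1 and 3.2.** All assertions can be checked along subsequences. So we may assume that $k$ is constant or tends to infinity. For constant $k$ they follow from Proposition 5.1, (6.2) and the central limit theorem. Let $k\to\infty$.

*Step 1: Condition (5.2).* In case (i), $\operatorname{tr}S_k\le(k-1)^{-1}\sum_{i\le k}\|X_i\|^2$. Thus Proposition 5.2 applies with some $L=o(n/k)$ and gives $k/n=o(h_k^2)$.

In case (ii), $S_k$ converges to the nonsingular covariance matrix of $P$. By continuity of the functional, $f\to_p0$. Hence $\zeta_k\to0$, and $H\to q^{-1}\mathrm{id}$ by (5.1).

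In case (iii), the law of $f$ is invariant under orthogonal conjugation, which acts irreducibly on $\mathbb W_0$. Therefore $\mathbb E\langle A,f\rangle^2=\zeta_k\|A\|_F^2/\dim\mathbb W_0$. Since $\dim\mathbb W_0=(q-1)(q+2)/2$, formula (5.1) gives $h_k\ge1/(q+2)$.

So (5.2) holds in all three cases, and Proposition 5.1 yields consistency.

*Step 2: Finite fourth moment.* An affine transformation of the data conjugates $\hat A_n$ by a nonrandom orthogonal matrix. So we may assume mean $0$ and covariance matrix $I_q$, whence $\Gamma_k\to I_q$. In
$$
S_k-I_q=\frac1k\sum_{i\le k}(X_iX_i^\top-I_q)-\frac1{k(k-1)}\sum_{i\ne j}X_iX_j^\top,
$$
the last term is $O(1/k)$ in $L^2$. The first term, multiplied by $\sqrt k$, converges in law together with its second moment. Thus $k\|S_k-I_q\|^2$ is uniformly integrable.

Write $T=t_k(S_k)$ and $D(M):=q^{-1}(M-q^{-1}\operatorname{tr}(M)I_q)$. Taylor's formula near $I_q$ and boundedness of $t_k$ give
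$$
\|t_k(M)-t_k(I_q)-D(M)\|\le C\|M-I_q\|\min\{1,\|M-I_q\|+\|\Gamma_k-I_q\|\}.
$$
For $M=S_k$ the right side is $o(k^{-1/2})$ in $L^2$. After subtracting means, the same holds for $f-k^{-1}\sum_{i\le k}D(X_iX_i^\top)$. By (6.1),
$$
U_nf=n^{-1}\sum_{i\le n}D(X_iX_i^\top)+o_p(n^{-1/2}).
$$
Since $H\to q^{-1}\mathrm{id}$, Proposition 5.1 proves Theorem 3.2.

*Step 3: Infinite fourth moment and $k=O(\sqrt n)$.* Put $\sigma_n^2:=(k^2/n)\mathbb E\|H^{-1}f_1(Y_1)\|_F^2$. Proposition 5.3 (ii) gives $\sqrt n\sigma_n\to\infty$. We claim that
$$
k/(nh_k)=o(\sigma_n)\quad\text{and}\quad\|U_nf\|_F/h_k=O_p(\sigma_n).
$$
We may assume that $h_k$ is bounded away from zero or tends to zero. In the first case the claim follows from $k/n=O(n^{-1/2})$ and (6.2). In the second case, Proposition 5.3 (iii) gives $\sigma_n^2\ge ck/(nh_k^2)$, and the claim follows from $k/n\to0$ and (6.1).

Now Proposition 5.1 and (6.2) yield
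$$
\hat A_n/\sigma_n=\sum_{i=1}^n\frac k{n\sigma_n}H^{-1}f_1(Y_i)+o_p(1).
$$
The summands are independent, centered and uniformly $o(1)$, and their second moments add up to one. By Lindeberg's theorem, along a subsequence, $\hat A_n/\sigma_n$ converges to a centered Gaussian matrix $Z$ with $\mathbb E\|Z\|_F^2=1$. Then $s_n/\sigma_n\to\operatorname{median}\|Z\|_F>0$, which proves normality. ∎

**Proof of Theorem 3.3 (i).** In this proof, constants depend on $q$ only.

*The distribution.* Let $r_0:=1$ and $\epsilon_0:=1$. Given $r_{j-1}$, put $K_j:=16jr_{j-1}^2$. Choose $n_j$ increasing in $j$ such that the orders $k(j):=k_{n_j}\ge4$ increase strictly and $k(j)\ge2^jK_j\Phi(n_j)$. Define $r_j$ and $\epsilon_j$ by
$$
r_j^2=K_jn_j,\qquad(1-\epsilon_j)^{k(j)}=1-1/q .
$$
Then $r_j\ge4r_{j-1}$, $\epsilon_j\downarrow0$ and $1/q\le k(j)\epsilon_j\le1$.

With probability $\epsilon_j-\epsilon_{j+1}$, $j\ge0$, let $\xi$ be uniformly distributed on $[-2r_j,-r_j]\cup[r_j,2r_j]$. Let $X$ consist of $\xi$ and $q-1$ further independent standard Gaussian components. By concavity,
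$$
\mathbb E\,\Phi(\xi^2)\le\Phi(4)+\sum_{j\ge1}4K_j\Phi(n_j)/k(j)<\infty .
$$
Since $\Phi$ is subadditive, $P\in\mathcal P_\Phi$.

*The entry $T_{11}$ is almost an indicator.* Let $n=n_j$ and $k=k(j)$. By symmetry, $\Gamma_k$ is proportional to $\operatorname{diag}(\gamma,1,\ldots,1)$ for some $\gamma>0$. Thus $T_{11}=\alpha/(\alpha+\gamma\beta)$, where $\alpha$ is the sample variance of $\xi_1,\ldots,\xi_k$, and $(k-1)\beta\sim\chi^2_{(k-1)(q-1)}$ is independent of the $\xi_i$.

The event $G:=\{\max_{i\le k}|\xi_i|\ge r_j\}$ has probability $1/q=\mathbb ET_{11}$. Hence
$$
\eta:=\mathbb E[T_{11};G^c]=\mathbb E[1-T_{11};G].
$$
We use $T_{11}\le\alpha/(\gamma\beta)$ in the first expression and $1-T_{11}\le\gamma\beta/\alpha$ in the second. In the product the unknown $\gamma$ cancels:
$$
\eta^2\le C\,\mathbb E[\alpha;G^c]\;\mathbb E[1/\alpha;G].
$$

On $G^c$ we have $\alpha\le8r_{j-1}^2$. Further, $\alpha\ge\Delta^2/(2k)$, where $\Delta$ is the range of $\xi_1,\ldots,\xi_k$. If $G$ occurs and $\Delta<r_j/2$, then all $|\xi_i|\ge r_j$, and in this region the density of $\xi$ is at most $1/(2r_j)$. Consequently,
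$$
\mathbb P(G,\ \Delta\le tr_j)\le t^{k-1}\le t^3\quad\text{for }0<t<1/2 .
$$
It follows that $\mathbb E[1/\alpha;G]\le Ck/r_j^2$, and therefore
$$
\eta\le Cj^{-1/2}\sqrt{k/n}.\tag{6.6}
$$

*Sampling fluctuations exceed $\eta$.* In standardized form, the empirical version of (2.1) reads $e^{\hat A_n}=qU_n[T/\operatorname{tr}(e^{-\hat A_n}T)]$. Its first entry gives
$$
\frac1q=U_n\Bigl[\frac{T_{11}}{(e^{\hat A_n})_{11}\operatorname{tr}(e^{-\hat A_n}T)}\Bigr].
$$
The fraction is at most $1$ by the Cauchy–Schwarz inequality. It is also at most $e^{2\|\hat A_n\|}T_{11}$. Thus
$$
1/q-U_n1_G\le e^{2\|\hat A_n\|}\,U_n[T_{11}1_{G^c}].\tag{6.7}
$$

The variable $Z:=\sqrt{n/k}\,(1/q-U_n1_G)$ is centered. By (6.1) and (6.3),
$$
\mathbb EZ^2\ge k\epsilon_j(1-\epsilon_j)^{2k-1}\ge c,\qquad\mathbb EZ^4\le12 .
$$
Hölder's inequality gives $\mathbb EZ^+=\mathbb E|Z|/2\ge c$, so $\mathbb P(Z\ge c)\ge c$ by the Paley–Zygmund inequality. The $U$-statistic on the right of (6.7) has mean $\eta$. Hence (6.6) and Markov's inequality show that $\mathbb P(e^{2\|\hat A_n\|}\ge c\sqrt j)\ge c$ for all $j$. ∎

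**Proof of Theorem 3.3 (ii).** Here $\Gamma_k=I_q$, and $\mathbb P(\|X\|>t)$ is of exact order $1/t$. Hence $\sum_{i\le k}\|X_i\|^2=O_p(k^2)$, so $\omega_k\le Ck^2$ and $\mathbb P(\|X\|^2\ge\omega_k)\ge c/k$. Proposition 5.3 (i) and (6.1) give $\mathbb E\|U_nf\|_F^2\ge ck/n$ for large $k$. Since $U_nf$ is bounded, it does not tend to zero in probability. By (6.5), neither does $\hat A_n$. ∎

**Proof of Theorem 3.3 (iii).** *The effect of one outlier.* Let $P_o\in\mathcal P$ be spherically symmetric with bounded support and covariance matrix $\lambda I_q$. Suppose that $X_2,\ldots,X_n$ have distribution $P_o$, while $X_1=x$ is fixed with $\|x\|^2=K\sqrt n\le k$, $K\ge1$. The constants below depend on $P_o$, but not on $K$.

Apply (6.4) with $M=(k-1)S_k$ and $N=k\lambda I_q+(1-1/k)xx^\top$. The $L^2$-norm of $M-N$ is at most $C(\sqrt k+\|x\|/\sqrt k)$. Hence $f(x,X_2,\ldots,X_k)$ has total variance at most $C/k$. In the same way, $\zeta_k\le C/k$ under $P_o$.

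Split $U_nf$ according to whether a subsample contains $x$. This represents it as a convex combination of two $U$-statistics in $X_2,\ldots,X_n$. By (6.1), its total variance is at most $C/n$. Its mean is $(k/n)f_1(x)$. Since $\omega_k\le Ck$, this mean has norm at least $cK/\sqrt n-C/n$ by Proposition 5.3 (i). In view of (6.5), for every $B$ there is a $K$ such that
$$
\mathbb P\bigl(\sqrt n\,\|\log\hat\Gamma_{k,n}\|_F\ge B\bigr)\ge1/2\tag{6.8}
$$
whenever $n$ is large and $k\ge K\sqrt n$.

*The distribution.* Let $P_0$ be uniform on the unit sphere. Given $P_{j-1}$, Theorem 3.2 provides $B_j\ge1$ such that, under $P_{j-1}$ and for all $n$, $\sqrt n\|\hat A_n\|_F\le B_j$ with probability at least $0.9$. Choose $K_j$ as in (6.8) for $P_o=P_{j-1}$ and $B=jB_j$. Then choose a sufficiently large $n_j\ge\max(2n_{j-1},e^{K_j})$ with $k_{n_j}\ge K_j\sqrt{n_j}$, where $n_0:=q$.

Let $N_j$ be uniform on the sphere with squared radius $K_j\sqrt{n_j}$, and put
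$$
P_j:=(1-\epsilon_j)P_{j-1}+\epsilon_jN_j,\qquad\epsilon_j:=1/(10n_j).
$$
The limit $P$ in total variation is spherically symmetric and belongs to $\mathcal P$. For $p<4$ its $p$-th moment is at most $1+\sum_jn_j^{p/4-1}(\log n_j)^2<\infty$.

The distribution $P$ is a mixture in which $P_{j-1}$ has weight $\pi_j:=\prod_{i\ge j}(1-\epsilon_i)\ge1-2\epsilon_j$, and $N_j$ has weight at least $\epsilon_j\pi_j$. Let $n=n_j$. With probability $\pi_j^n\ge0.8$, all observations come from $P_{j-1}$. As $0.8\cdot0.9>1/2$, we get $s_n\le2B_j/\sqrt n$. With probability at least $n\epsilon_j\pi_j^n\ge0.08$, one observation comes from $N_j$ and the others from $P_{j-1}$. By (6.8), $\mathbb P(\|\hat A_n\|_F/s_n\ge j/2)\ge0.04$. ∎

**Proof of Corollary 3.4.** Necessity follows from Theorem 3.3, since the distribution in its part (iii) belongs to every $\mathcal P_\Phi$. Sufficiency under elliptical symmetry is Theorem 3.1 (iii).

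Now let $P\in\mathcal P_\Phi$ and $k_n=O(\Phi(n))$. If $\lim_{s\to\infty}\Phi(s)/s>0$, Theorem 3.1 (ii) applies. Otherwise, $\Phi(n)\min(1,s/n)$ tends to zero for each $s$ and is bounded by $\Phi(s)$. Dominated convergence gives
$$
\mathbb E\min\Bigl(1,n^{-1}\sum_{i\le k_n}\|X_i\|^2\Bigr)\le k_n\,\mathbb E\min(1,\|X\|^2/n)\to0,
$$
so Theorem 3.1 (i) applies. ∎

### 6.2 Proofs for Section 4

An *allocation* is a random sequence $(c_j)$ of nonnegative integers with $\sum_jc_j\le q-1$, specified by its conditional law given a variable $V\in(0,1)$. We write $\mathbb P_m$ and $\mathbb E_m$ when $V$ has density $mv^{m-1}$, so that $V^m$ is uniform.

**Proof of Theorem 4.2 (i).** *Step 1: An allocation.* We construct an allocation and a number $\delta>0$ such that
$$
\mathbb P_{k(j)}(c_j\ge l)\ge1-l/q+\delta\qquad\text{for all }j\text{ and }1\le l<q.\tag{6.9}
$$

Suppose that $q=2$ and all ratios are at least $\theta>\theta_*$. Choose $y$ with $y-y^\theta>1/2$, and put $J:=\min\{j:V^{k(j)}\le y\}$ and $c_j:=1_{[J=j]}$. Since $J=j$ whenever $y^\theta<V^{k(j)}\le y$, condition (6.9) holds.

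Now let $q$ be arbitrary and all ratios be at least $16$. Define $J$ in the same way with $y=e^{-1/4}$. For $i\ge1$,
$$
\mathbb P_{k(j)}(J\ge j+i)\le4\cdot16^{-i},\qquad\mathbb P_{k(j)}(J\le j-i)\le\exp(-16^i/4).
$$
The weights $w_0:=0.275$, $w_{-i}:=1.8\cdot4^{-i}$ and $w_i:=9^{-i}$ sum to one, and the preceding bounds give
$$
\mathbb P_{k(j)}(J=j)\ge0.73,\qquad\mathbb E_{k(j)}[1/w_{j-J};\,J\ne j]\le0.91 .
$$
With an independent uniform variable $V'$, put $x_J:=1-(1-w_0)V'$ and $x_j:=w_{j-J}V'$ for $j\ne J$. Then $\sum_jx_j\le1$, and
$$
\mathbb P_{k(j)}(x_j>t)\ge\begin{cases}1-0.91\,t&\text{if }0<t\le w_0,\\(0.73/0.725)(1-t)&\text{if }w_0<t<1.\end{cases}
$$
Thus $c_j:=\lceil qx_j\rceil-1$, which is less than $qx_j$, is an allocation satisfying (6.9).

*Step 2: A linear problem.* Let $\mathcal K$ be the convex, weakly compact set of laws $\nu$ of pairs $(V,u)$, where $V$ is uniform on $[0,1]$ and $u$ is a unit vector. Put
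$$
g_j(M):=\frac{\Sigma_j^{-1/2}M\Sigma_j^{-1/2}}{\operatorname{tr}(\Sigma_j^{-1}M)}-\frac{I_q}q,\qquad\Lambda_j(\nu):=\int k(j)v^{k(j)-1}g_j(uu^\top)\,\nu(dv,du).
$$
The map $\Lambda=(\Lambda_j)_j$ is affine and continuous into $\mathbb W_0^{\mathbb N}$ with the product topology. We claim that its range contains every sequence $(M_j)$ with $\sup_j\|M_j\|_F\le\delta':=\delta/\sqrt q$.

Let $A_j\in\mathbb W_0$ vanish for all but finitely many $j$, and let $a_{j,0}\le\cdots\le a_{j,q-1}$ be its eigenvalues. The inequality $\langle A_j,g_j(uu^\top)\rangle\ge a_{j,l}$ holds for all unit vectors in some subspace of codimension $l$. Since $\sum_jc_j<q$, the subspaces belonging to $l=c_j$ contain a common unit vector $u(c)$. For the law $\nu$ of $(V,u(c))$, summation by parts, (6.9) and $\operatorname{tr}A_j=0$ give
$$
\sum_j\langle A_j,\Lambda_j(\nu)\rangle\ge\sum_j\mathbb E_{k(j)}a_{j,c_j}\ge\delta\sum_j(a_{j,q-1}-a_{j,0})\ge\delta'\sum_j\|A_j\|_F .
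$$
Hence no continuous linear functional separates $(M_j)$ strictly from the compact convex set $\Lambda(\mathcal K)$. This proves the claim.

*Step 3: From $\nu$ to $P$.* Let $V_{(1)}>V_{(2)}$ be the two largest of $k(j)$ independent uniform variables. Choose $b_j\to1$ and $d_j>0$ such that $V_{(2)}\ge b_j$ and $V_{(1)}-V_{(2)}\ge d_j$ with probability at least $1-\delta'/8$. For numbers $\gamma_j>0$ to be chosen, define
$$
r(v):=\exp\Bigl(\sum_j\gamma_j(v-b_j)^+\Bigr),\qquad0\le v<1 .
$$
Let $P_\nu$ be the law of $r(V)u+Z$, where $(V,u)\sim\nu$ and $Z$ is independent and standard Gaussian. It has a positive smooth density. The expectation $\tilde\Lambda_j(\nu):=\mathbb E\,g_j(S_{k(j)})$ under $P_\nu$ is continuous in $\nu$.

In a sample of size $k=k(j)$, let $u$ be the direction belonging to $V_{(1)}$. Then $\mathbb E\,g_j(uu^\top)=\Lambda_j(\nu)$. The matrix $kS_k/r(V_{(1)})^2$ is uniformly close to $uu^\top$ if
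$$
\bigl(r(V_{(2)})+\max_i\|Z_i\|\bigr)\big/r(V_{(1)})
$$
is small. On the event above, this ratio is at most $e^{-\gamma_jd_j}(1+\max_i\|Z_i\|)$. For sufficiently large $\gamma_j$ we therefore have $\|\tilde\Lambda_j(\nu)-\Lambda_j(\nu)\|_F\le\delta'$ for all $\nu$.

By Step 2, the correspondence
$$
\nu\mapsto\{\nu'\in\mathcal K:\Lambda(\nu')=\Lambda(\nu)-\tilde\Lambda(\nu)\}
$$
has nonempty convex values, and its graph is closed. On a compact convex subset of a locally convex Hausdorff space, such a correspondence has a fixed point (Fan, 1952; Glicksberg, 1952). There $\tilde\Lambda(\nu)=0$, which by (2.1) means that $\Gamma_{k(j)}(P_\nu)=\Sigma_j$ for all $j$. ∎

**Proof of Theorem 4.2 (ii).** Suppose that the sequence is free, and fix $N$. Choose orthonormal bases $(o_{j1},\ldots,o_{jq})$, $j\le N$, such that initial segments of total length $q$ always form a basis of $\mathbb R^q$. Independent random bases have this property almost surely.

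For $\epsilon>0$ and a unit vector $u$, let $c_j(u)$ be the largest $l\in\{0,\ldots,q-1\}$ such that $(o_{ji}^\top u)^2\le\epsilon$ for all $i\le l$. By compactness, we can fix $\epsilon$ so small that $\sum_jc_j(u)\le q-1$ for all $u$.

Let $t\ge2k(N)/\epsilon$. Choose $P$ such that $\Gamma_{k(j)}(P)^{-1}$ is proportional to $\sum_it^{-2i}o_{ji}o_{ji}^\top$ for all $j\le N$. Fix $j$, and write $k=k(j)$ and $z_i:=o_{ji}^\top S_ko_{ji}$. By (2.1), the ratio
$$
\sum_{i\le l}t^{-2i}z_i\Big/\sum_{i\le q}t^{-2i}z_i
$$
has mean $l/q$. It is at least $t/(t+1)$ if $z_i>\operatorname{tr}(S_k)/t$ for some $i\le l$. So the latter event has probability at most $(1+1/t)l/q$.

Let $u$ be the direction from $X_1$ to a farthest point among $X_2,\ldots,X_k$, and let $r$ be its distance. Then $S_k\ge r^2uu^\top/(2k)$ and $\operatorname{tr}S_k\le r^2$. Off the event just considered, $(o_{ji}^\top u)^2\le2k/t\le\epsilon$ for $i\le l$, that is, $c_j(u)\ge l$. Summing over $l$,
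$$
\mathbb E\,c_j(u)/(q-1)\ge(1-1/t)/2 .
$$

Let $V_i$ be the randomized probability integral transform of $\|X_i-X_1\|$ given $X_1$, and let $u_i$ be the direction of $X_i-X_1$. Given $X_1$, the $V_i$ are independent and uniform, and the largest one marks a farthest point. Put $\phi_j(v):=\mathbb E[c_j(u_2)\mid V_2=v]/(q-1)$ and $m_j:=k(j)-1$. Then $\phi_j\ge0$, $\sum_j\phi_j\le1$, and
$$
\mathbb E_{m_j}\phi_j(V)\ge(1-1/t)/2 .
$$

Let $y_j:=\mathbb E_{m_j}(\phi_1+\cdots+\phi_j)(V)\in[0,1]$. Among functions with values in $[0,1]$ and given mean under $\mathbb P_{m_j}$, the indicator of an initial interval has the smallest mean under $\mathbb P_{m_{j+1}}$, by the Neyman–Pearson lemma. Hence
$$
y_{j+1}\ge y_j^{\,m_{j+1}/m_j}+(1-1/t)/2 .
$$
There are $j_0$ and $\theta<\theta_*$ with $m_{j+1}/m_j\le\theta$ for $j\ge j_0$. Write $\max_y(y-y^\theta)=1/2-2\eta$ with $\eta>0$. For $t\ge1/\eta$ we obtain $y_{j+1}\ge y_j+\eta$ for $j_0\le j<N$. This is impossible if $N>j_0+1/\eta$. ∎

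### 6.3 Proofs for Section 5

**Proof of Proposition 5.1.** Define $\hat H$ by $\langle A,\hat HA\rangle=U_nv(A,T)$. By (5.1) and (6.1), both $U_nf$ and $\hat H-H$ are $O_p(\sqrt{k\zeta_k/n})=o_p(h_k)$.

As in Lemma 8.4 of DPS, $g(t):=\log\operatorname{tr}(e^{-tA}T)$ is the cumulant generating function of a variable bounded by $\|A\|$. So $g''$ and $g'''$ are second and third central moments of such a variable, and $|g'''|\le2\|A\|g''$. Consequently, $\ell$ is convex along lines through $0$, and
$$
\ell(A)=-\langle A,U_nf\rangle+\tfrac12e^{\vartheta}\langle A,\hat HA\rangle\quad\text{for some }|\vartheta|\le2\|A\| .
$$

Put $\tilde A:=H^{-1}U_nf$ and $|A|_H^2:=\langle A,HA\rangle$. If $\tilde A=0$, then $\hat A_n=0$. Otherwise consider the ball $|A|_H\le3|\tilde A|_H$. On this ball, $\|A\|_F\le3\|U_nf\|_F/h_k=o_p(1)$, so uniformly
$$
\ell(A)=\tfrac12|A-\tilde A|_H^2-\bigl(\tfrac12+o_p(1)\bigr)|\tilde A|_H^2 .
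$$
With probability tending to one, $\ell$ exceeds $\ell(0)=0$ on the boundary. Convexity along rays then places $\hat A_n$ inside the ball, which proves consistency. Finally, $\ell(\hat A_n)\le\ell(\tilde A)$ implies $|\hat A_n-\tilde A|_H=o_p(|\tilde A|_H)$. The expansion follows from $\|\cdot\|_F\le h_k^{-1/2}|\cdot|_H$ and $|\tilde A|_H\le h_k^{-1/2}\|U_nf\|_F$. ∎

The other two propositions need a bound which holds without moments.

**Lemma 6.1.** *With probability at least $1-C/k$, we have $S_k\ge C^{-1}I_q$ and $\bar X_k\bar X_k^\top\le CS_k$.*

**Proof.** Choose a ball of probability at least $1/2$. The conditional distribution on it has a nonsingular covariance matrix. By Chebyshev's inequality, with probability $1-O(1/k)$ the ball contains at least $k/3$ observations, and their sample covariance matrix is at least $cI_q$. Let $z$ be their mean. Keeping only these observations in the sum defining $S_k$ gives
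$$
S_k\ge cI_q+\tfrac13(z-\bar X_k)(z-\bar X_k)^\top .
$$
Both inequalities follow, because $z$ is bounded. ∎

**Proof of Proposition 5.2.** Choose $A\in\mathbb W_0$ with $\|A\|_F=1$ and $\langle A,HA\rangle=h_k$. Two consecutive eigenvalues of $A$ differ by at least $q^{-3/2}$. Let $\Pi$ be the spectral projection above this gap, and put
$$
\alpha(S):=\operatorname{tr}(\Pi\,\Gamma_k^{-1/2}S\Gamma_k^{-1/2}),\qquad\beta(S):=\operatorname{tr}((I_q-\Pi)\Gamma_k^{-1/2}S\Gamma_k^{-1/2}).
$$
The variable $g:=\operatorname{tr}(\Pi T)=\alpha(S_k)/(\alpha(S_k)+\beta(S_k))$ has its mean in $[1/q,1-1/q]$. Moreover, $v(A,T)$ is the variance of a distribution on the spectrum of $A$ with mass $g$ above the gap. Thus $\mathbb E\,g(1-g)\le q^3h_k$.

Let $\delta:=Kh_k$, where $K$ is defined by $4q^3/K=\eta:=(16q)^{-2}/2$. By Lemma 6.1, $L$ is eventually bounded away from zero, so we may assume that $\delta\le1/(4q)$. Say that $S$ has *type 1* if $\beta(S)\le\delta\alpha(S)$, and *type 2* if $\alpha(S)\le\delta\beta(S)$. If $S_k$ has neither type, then $g(1-g)\ge\delta/4$, which has probability at most $\eta$. From the bounds on $\mathbb Eg$, each type has probability at least $1/q-\eta-\delta\ge1/(2q)$.

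For $k\ge4$ and $m\in\{\lfloor k/2\rfloor,\lceil k/2\rceil\}$ we have $S_m\le4S_k$ and $\mathbb E[S_m\mid S_k]=S_k$. Therefore
$$
\mathbb P\bigl(\alpha(S_m)\ge\alpha(S_k)/2\mid S_k\bigr)\ge1/8,
$$
and likewise for $\beta$.

Take two independent samples of size $k$ with covariance matrices $S$ and $S'$. Join the first $\lfloor k/2\rfloor$ points of one to the first $\lceil k/2\rceil$ points of the other. The resulting covariance matrix $S''$ is again distributed as $S_k$. With probability at least $(16q)^{-2}=2\eta$, the matrix $S$ has type 1, $S'$ has type 2, and
$$
\alpha(S'')\ge\alpha(S)/8,\qquad\beta(S'')\ge\beta(S')/8 .
$$
By Lemma 6.1 and the assumption on $L$, the inequalities $S''\le CLS$ and $S''\le CLS'$ hold with probability tending to one. So for large $k$ there is an outcome where all of this holds, $S$ and $S'$ are nonsingular, and $S''$ has one of the two types. If it has type 2, then
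$$
CL\,\beta(S)\ge\beta(S'')\ge\frac{\alpha(S'')}\delta\ge\frac{\alpha(S)}{8\delta}\ge\frac{\beta(S)}{8\delta^2}.
$$
If it has type 1, the same chain holds with $S'$ in place of $S$ and with $\alpha,\beta$ interchanged. In both cases $\delta^2\ge1/(8CL)$. ∎

**Proof of Proposition 5.3.** Let $m$ be the mean of $Y_2,\ldots,Y_k$. Put $W:=\sum_{i=2}^k(Y_i-m)(Y_i-m)^\top$ and $T':=W/R$, noting that $R=\operatorname{tr}W$. Sums over $i$ run from $2$ to $k$ below. By Lemma 6.1, with probability $1-O(1/k)$,
$$
\|m\|^2\le CR/k\quad\text{and}\quad W\le\sum_iY_iY_i^\top\le CW .\tag{6.10}
$$

Let $\chi(x):=x/\sqrt{1+\|x\|^2}$. If $Y_1=y$, the updating formula for covariance matrices gives
$$
T-T'=bb^\top-\|b\|^2T',\qquad b:=\chi\bigl(\sqrt{1-1/k}\,(y-m)/\sqrt R\bigr).
$$
For random $Y_1$, exchangeability gives $\mathbb E\|b\|^2=1/(k-1)$. Thus $\mathbb E\|T-T'\|=O(1/k)$, and uniformly in $y$,
$$
f_1(y)=\mathbb E\bigl[bb^\top-\|b\|^2T'\bigr]+O(1/k).\tag{6.11}
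$$
The map $\chi$ is 1-Lipschitz, and $\|\chi(\lambda x)-\chi(x)\|\le1-\lambda$ for $0\le\lambda\le1$. So under (6.10), the vector $b_o:=\chi(y/\sqrt R)$ satisfies $\|b-b_o\|^2\le C/k$. For $y\ne0$ we write $u:=y/\|y\|$.

**(i)** The component of $b$ orthogonal to $u$ has norm at most $\|b-b_o\|$, and $\|b\|^2\ge\|b_o\|^2/2-\|b-b_o\|^2$. Hence (6.11) implies
$$
u^\top f_1(y)u\ge\tfrac12\mathbb E\bigl[\|b_o\|^2(1-u^\top T'u)\bigr]-C/k .
$$
If $R\le\omega_k$, then $\|b_o\|^2\ge\min(1,\|y\|^2/\omega_k)/2$. Moreover, for large $k$,
$$
\mathbb E[1-u^\top T'u;\,R\le\omega_k]\ge1-1/q-O(1/k)-1/8\ge1/4 .
$$
This proves (i).

**(ii)** Suppose that $k^2\mathbb E\|f_1(Y_1)\|_F^2$ is bounded along a subsequence. With $B_k:=(k/\omega_k)^{1/2}\Gamma_k^{-1/2}$, part (i) gives
$$
\mathbb E\min(k,\|B_kX\|^2)^2\le C .\tag{6.12}
$$
Since hyperplanes have probability zero, Fatou's lemma shows that $B_k$ is bounded. Along a further subsequence $B_k\to B$, and then $\mathbb E\|BX\|^4<\infty$. It suffices to show that $B$ is nonsingular.

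By (6.12), the variance of $\sum_i\min(1,\|Y_i\|^2/\omega_k)$ tends to zero. This sum is at least $1$ on the event $\{R\ge\omega_k\}$, which has probability at least $1/8$. So it exceeds $1/2$ with probability tending to one. By (6.10), $\mathbb P(R\ge c\,\omega_k)\to1$.

Suppose that $e^\top B=0$ for a unit vector $e$. Then $\min(k,(e^\top B_kX)^2)$ tends to zero pointwise, and by (6.12) also in mean. Furthermore, $\mathbb P(\max_i\|B_kX_i\|^2>k)\le C/k$. Hence
$$
e^\top We/\omega_k\le k^{-1}\sum_i(e^\top B_kX_i)^2\to_p0 .
$$
Thus $e^\top T'e\to_p0$, contradicting $\mathbb ET'\to I_q/q$.

**(iii)** Let $a_+$ and $a_-$ be the largest and smallest eigenvalues of $A$, with unit eigenvectors $e_\pm$. Then $a_+-a_-\ge q^{-1/2}$. From $(e_\pm^\top Te_\pm)(a_\pm-\operatorname{tr}(AT))^2\le v(A,T)$ and $\mathbb E\,e_\pm^\top Te_\pm=1/q$ we obtain
$$
\mathbb P(|\operatorname{tr}(AT)-a_\pm|\le\epsilon)\ge1/q-h_k/\epsilon^2 .
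$$
Let $\epsilon\to0$ so slowly that both events $G_\pm:=\{|\operatorname{tr}(AT')-a_\pm|\le\epsilon\}$ have probability at least $1/(2q)$. Replacing $A$ with $-A$ if necessary, assume that the conditional median $\omega$ of $R$ given $G_+$ is at least its conditional median given $G_-$. Then $G_+\cap\{R\ge\omega\}$ and $G_-\cap\{R\le\omega\}$ each have probability at least $1/(4q)$.

Consider the cone $\mathcal C:=\{y\ne0:u^\top Au\ge a_+-\sqrt\epsilon\}$ and the function
$$
w(y):=\min(1,\|y\|^2/\omega)\,1_{\mathcal C}(y).
$$
Assume that (6.10) holds and $k$ is large.

* On $G_+$ we have $\sum_iY_i^\top(a_+I_q-A)Y_i\le C\epsilon R$. Thus the points outside $\mathcal C$ contribute at most $C\sqrt\epsilon R$ to $\sum_i\|Y_i\|^2\ge R$. If also $R\ge\omega$, then $\sum_iw(Y_i)\ge1/2$.

* On $G_-$ we have $\sum_iY_i^\top(A-a_-I_q)Y_i\le C\epsilon R$. Thus the points inside $\mathcal C$ contribute at most $C\epsilon R$. If also $R\le\omega$, then $\sum_iw(Y_i)\le1/4$.

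Both conclusions hold with probability bounded away from zero. So the variance of $\sum_iw(Y_i)$ is bounded away from zero, and
$$
c\le\mathbb E\exp\Bigl(-\sum_iw(Y_i)\Bigr)\le\exp\bigl(-(k-1)\mathbb Ew(Y_1)/2\bigr).
$$
Together these facts give
$$
c\le k\,\mathbb Ew(Y_1)^2\le k\,\mathbb Ew(Y_1)\le C .\tag{6.13}
$$

By (6.11), uniformly in $y\in\mathcal C$,
$$
\langle A,f_1(y)\rangle\ge\mathbb E\bigl[\|b_o\|^2(a_+-\operatorname{tr}(AT'))\bigr]-o(1)\ge c\,w(y)-o(1).
$$
In the last step the nonnegative integrand was restricted to $G_-\cap\{R\le\omega\}$. Multiplying by $kw(y)$, integrating and using (6.13), we find $k\,\mathbb E[w(Y_1)\langle A,f_1(Y_1)\rangle]\ge c$. The Cauchy–Schwarz inequality and (6.13) complete the proof. ∎

## List of notation and assumptions

**Distributions.** Throughout, $q\ge2$ is fixed and $P\in\mathcal P$ has no mass on affine hyperplanes. The class $\mathcal P_\Phi$ requires $\mathbb E\,\Phi(\|X\|^2)<\infty$.

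**Functionals and estimators.** $\Gamma_k$ and $\hat\Gamma_{k,n}$ solve (2.1) and its empirical version. The standardized logarithmic error is $\hat A_n$, and $s_n$ is its scale.

**Criterion function.** $T$ is the standardized subsample covariance matrix with trace one. The kernel $f=T-I_q/q$ has second moment $\zeta_k$ and first projection $f_1$. The Hessian $H$ has smallest eigenvalue $h_k$.
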